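# CAP Revisited: A Short Proof of FCR Control for Online Selective Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction intervals that are reported only for units selected from a data stream. Bao, Huo, Ren and Zou proved that their procedure CAP (Calibration after Adaptive Pick) has selection-conditional coverage and controls the false coverage-statement rate (FCR) at every time, for every decision-driven selection rule. Their proof compares the test point with one calibration point at a time, using several virtual runs of the selection process. We prove the same theorem by conditioning once. Given all the decisions and a finite table of rule evaluations, the picked points and the test point are known only to lie in one common set. The ordinary split conformal bound then applies, and both guarantees follow by averaging. The proof is self-contained and requires only exchangeable data.

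## 1 Introduction

Split conformal prediction builds an interval by ranking the residual of a test point among the residuals of calibration points (Vovk et al., 2005). If intervals are issued only for selected test points, the calibration points must be chosen to match. Bao et al. (2024) and Jin and Ren (2025) do this offline. The online problem is harder because a past observation may have influenced the very rule that selects the current one.

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$. The points $Z_{-n},\dots,Z_{-1}$ are available at the start. At time $t\ge0$ the analyst knows all earlier points, sees $X_t$, and applies a selection rule $\Pi_t:\mathbb R^d\to\{0,1\}$. An interval $\mathcal I_t$ is reported if the decision $S_t=\Pi_t(X_t)$ equals one. Write
$$M_t=\{S_t=1,\ Y_t\notin\mathcal I_t\}$$
for the event that a reported interval misses.

There are two standard targets at a level $\alpha\in(0,1)$. The first concerns the false coverage-statement rate (Benjamini and Yekutieli, 2005; Weinstein and Ramdas, 2020):
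$$\operatorname{FCR}(T)=\mathbb E\left[\frac{\sum_{t=0}^T\mathbf 1_{M_t}}{1\vee\sum_{j=0}^TS_j}\right]\le\alpha\qquad\text{for all }T\ge0 .$$
The second is *selection-conditional coverage* (SCC):
$$\mathbb P\{Y_t\in\mathcal I_t\mid S_t=1\}\ge1-\alpha\qquad\text{whenever }\mathbb P(S_t=1)>0 .$$

The main theorem of Bao et al. (2025, Theorem 3) states that CAP, calibrating from the whole history, meets both targets whenever each rule depends on the past only through earlier decisions. This note gives a short proof of that theorem.

### 1.1 Our approach: conditioning on the questions that CAP asks

To select units and pick calibration points, CAP only asks questions of the form "does rule $j$ accept point $i$?". Once all the decisions $S_0,\dots,S_T$ are fixed, the rules are nonrandom, so each answer constrains a single point. Fixing the answers therefore confines the data to a Cartesian product of sets.

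In this product, the picked points and the test point have the *same* factor. Their influence on later rules needs no analysis, because it passes entirely through answers that have already been fixed.

This observation gives the following.

1. **One argument for both guarantees.** The proof of the main theorem (Theorem 2 below) uses no virtual rules, no leave-one-out calibration sets, and no decoupling of the FCR denominator.
2. **A stronger statement.** Coverage holds given past *and future* decisions, and the data need only be exchangeable.
3. **The other exact theorems for CAP.** The fixed-holdout theorem, with its lower bound, and SCC for symmetric thresholds each take a few more lines.

### 1.2 Outline

Section 2 recalls CAP and compares the available proofs. Section 3 treats decision-driven selection, Section 4 treats symmetric thresholds, and Section 5 closes the note. Proofs are in the Appendix. The main theorem uses only Appendix A and Appendix B.2.

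## 2 Online selective conformal prediction

### 2.1 The CAP algorithm

Fix a prediction model $\widehat\mu$. Put $R_i=|Y_i-\widehat\mu(X_i)|$ and $\mathcal H_t=\{-n,\dots,t-1\}$.

> **Algorithm 1** (CAP; Bao et al., 2025). At each time $t$ with $S_t=1$:
>
> 1. Use pick rules $\Pi^{\rm Ada}_{t,s}$ to form $\widehat{\mathcal C}_t=\{s\in\mathcal H_t:\Pi^{\rm Ada}_{t,s}(X_s)=1\}$.
> 2. Let $q_t$ be the $\lceil(1-\alpha)(|\widehat{\mathcal C}_t|+1)\rceil$-th smallest of $(R_s)_{s\in\widehat{\mathcal C}_t}$, or $+\infty$ if this rank exceeds $|\widehat{\mathcal C}_t|$.
> 3. Report $\mathcal I_t=[\widehat\mu(X_t)-q_t,\ \widehat\mu(X_t)+q_t]$.

The following assumption holds throughout. It includes the i.i.d. setting of Bao et al.

**Assumption 1.** For every $T$, the points $Z_{-n},\dots,Z_T$ are exchangeable.

An event determined by these points is *symmetric in* $D\subseteq\{-n,\dots,T\}$ if permuting $(Z_i)_{i\in D}$ never changes whether it occurs. Our only tool is the usual split conformal bound, in the following form.

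**Proposition 1.** *Let $E$ be an event of positive probability that is symmetric in a fixed set $D$. Suppose that $S_t=1$ and $\widehat{\mathcal C}_t\cup\{t\}=D$ on $E$. Then $\mathbb P(M_t\mid E)\le\alpha$. If the residuals are almost surely distinct, then also $\mathbb P(M_t\mid E)\ge\alpha-1/|D|$.*

**Remark 2.1.** Any fixed score $R(x,y)$ can replace the absolute residual, with $\mathcal I_t=\{y:R(X_t,y)\le q_t\}$. The model and the rules may also use auxiliary data independent of $(Z_i)_{i\ge-n}$; one then conditions on those data first.

### 2.2 Related work

Bao et al. (2025) bound the miscoverage indicator by $\alpha$ plus a sum of pairwise differences, and show that each difference has mean zero. This requires leave-one-out calibration sets and two families of virtual selection rules. Initial points, selected online points and unselected online points are handled separately. For FCR, further virtual decision sequences make the denominator independent of the pair being compared, following a device of Weinstein and Ramdas (2020). We know of no other proof for their pick rule.

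The closest argument is that of Sale and Ramdas (2025). They found an error in an earlier version of CAP; we treat the revised rule. They also proposed EXPRESS, whose calibration set is contained in that of CAP. They rerun the procedure on permuted data and check that the rules and the picked indices are unchanged. This gives coverage conditional on the decisions up to time $t$. A separate step, based on an independence condition, handles later decisions and yields FCR control.

Zheng and Jin (2026) calibrate over permutations. Their method PEMI produces different prediction sets and has SCC for arbitrary selection rules. Its FCR guarantee again requires conditional independence of later decisions. Table 1 summarizes these routes.

**Table 1.** Proofs of finite-sample online FCR control.

| Reference | Method | Source of symmetry | Treatment of later decisions |
|---|---|---|---|
| Bao et al. (2025) | CAP | Pairwise swaps, leave-one-out sets, virtual rules | Virtual decision sequences |
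| Sale and Ramdas (2025) | EXPRESS | Rerunning on permuted data | Separate independence step |
| Zheng and Jin (2026) | PEMI | Reference set of permutations | Conditional independence assumed |
| This note | CAP | One product event | Part of the same event |

Our ingredients are known:

- Calibration within a common set is Mondrian conformal prediction (Vovk et al., 2005; Angelopoulos et al., 2024, Section 4.6). Barber and Tibshirani (2025) develop the general principle of conditioning on partial information.
- Yang et al. (2026, Lemma 1) obtain conditionally i.i.d. selected scores when the rule is independent of the calibration sample. That is the situation of our warm-up.
- The fact that adaptive questions about single coordinates cut out a product set is the rectangle property of communication protocols (Kushilevitz and Nisan, 1997).
- The induction showing that equal decisions give equal rules appears in Sale and Ramdas (2025). So does the passage from conditional coverage to FCR, which is familiar from Lee et al. (2016).

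Our contribution is the choice of conditioning event, together with the observation that CAP's pick rule makes the relevant factors equal.

## 3 CAP for decision-driven selection

**Definition 1.** The selection rules are *decision-driven* if each $\Pi_t$ is determined by $(S_0,\dots,S_{t-1})$. In particular, $\Pi_0$ is nonrandom.

Bao et al. also assume that the rules are independent of the initial data. For i.i.d. data this follows from Definition 1, since the decisions are functions of the online features.

Fix a horizon $T$ and write $\mathbf S=(S_0,\dots,S_T)$. We will prove
$$\mathbb P(M_t\mid\mathbf S)\le\alpha S_t,\qquad0\le t\le T.\tag{1}$$
Both SCC and FCR control follow from (1) by taking expectations (Appendix A.2).

### 3.1 Warm-up: fixed holdout set

First suppose that only the initial data are used for calibration.

**Theorem 1** (Bao et al., 2025, Theorem 1). *Let the rules be decision-driven, and let $\widehat{\mathcal C}_t=\{s\in\mathcal H_0:\Pi_t(X_s)=1\}$. Then $\operatorname{FCR}(T)\le\alpha$ for every $T\ge0$.*

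*Suppose further that the data are i.i.d., and that almost surely the residuals are distinct and $\sum_{j=0}^TS_j>0$. With $p_t=\mathbb P(S_t=1\mid S_0,\dots,S_{t-1})$,*
$$\operatorname{FCR}(T)\ge\alpha-\mathbb E\left[\frac1{\sum_{j=0}^TS_j}\sum_{t\le T:\,S_t=1}\frac{1-(1-p_t)^{n+1}}{(n+1)p_t}\right].$$

Here it suffices to condition on $\mathbf S$ and $\widehat{\mathcal C}_t$. All that is then known about the test point, or about a picked point, is that $\Pi_t$ accepts it.

### 3.2 Full holdout set

An online point $i$ carries one more piece of information: its own decision $\Pi_i(X_i)$. Bao et al. use the pick rule
$$\Pi^{\rm Ada}_{t,s}(x)=\Pi_t(x)\prod_{0\le j<t:\ \Pi_t(X_j)=1}\mathbf 1\{\Pi_j(x)=\Pi_j(X_t)\}.\tag{2}$$
Put
$$\mathcal J_t=\{0\le j\le t:\Pi_t(X_j)=1\}.$$
When $S_t=1$, we have $t\in\mathcal J_t$, and the first factor of (2) equals $\mathbf 1\{\Pi_t(x)=\Pi_t(X_t)\}$. Hence
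$$\widehat{\mathcal C}_t\cup\{t\}=\{-n\le i\le t:\ \Pi_j(X_i)=\Pi_j(X_t)\text{ for all }j\in\mathcal J_t\}.\tag{3}$$

**Theorem 2** (main theorem; Bao et al., 2025, Theorem 3). *Let the rules be decision-driven, and run Algorithm 1 with the pick rule (2). Then (1) holds for every $T$. Consequently:*

1. *$\operatorname{FCR}(T)\le\alpha$ for every $T\ge0$;*
2. *$\mathbb P\{Y_t\in\mathcal I_t\mid S_t=1\}\ge1-\alpha$ for every $t\ge0$ with $\mathbb P(S_t=1)>0$.*

The reason is that every picked online index $i$ belongs to $\mathcal J_t$. By (3), all picked points and the test point then receive the same answer from $\Pi_i$, so the decision $\Pi_i(X_i)$ does not single out point $i$.

**Remark 3.1.** The proof shows that the picked points and the test point are jointly exchangeable given the conditioning event. For i.i.d. data they are conditionally i.i.d., since a product measure conditioned on a product set is again a product measure.

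**Remark 3.2.** Replacing $\mathcal J_t$ by $\{0,\dots,t\}$ in (3) gives EXPRESS. The same proof applies, so EXPRESS also controls FCR under exchangeability alone.

## 4 CAP for selection with symmetric thresholds

Let $V_i=V(X_i)$ for a fixed function $V$, and let $\mathcal A_t:\mathbb R^{n+t}\to\mathbb R$ be a fixed symmetric function. The second class of selection and pick rules in Bao et al. is
$$\Pi_t(x)=\mathbf 1\{V(x)\le\mathcal A_t((V_i)_{i\in\mathcal H_t})\},\qquad
\Pi^{\rm Ada}_{t,s}(x)=\mathbf 1\{V(x)\le\mathcal A_t((V_i)_{i\in\mathcal H_t\setminus\{s\}},V_t)\}.$$

**Theorem 3** (Bao et al., 2025, Theorem 4). *With these rules, Algorithm 1 satisfies SCC at every time.*

We include this result for completeness. Its proof is essentially the swapping argument of Bao et al. (2025) and Jin and Ren (2025), expressed through Proposition 1.

## 5 Conclusion

Conditional on the decisions and on the rule evaluations in (3), CAP is ordinary split conformal prediction within one set. This accounts for both of its exact guarantees under decision-driven selection.

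Bao et al. also prove bounds with error terms for the nonadaptive pick, for FCR under symmetric thresholds, and under distribution shift (their Theorems 2, 5 and 6). Those are separate results, and we have not reproved them.

## References

Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). *Theoretical Foundations of Conformal Prediction*. arXiv:2411.11824.

Bao, Y., Huo, Y., Ren, H. and Zou, C. (2024). Selective conformal inference with false coverage-statement rate control. *Biometrika* 111(3). arXiv:2301.00584.

Bao, Y., Huo, Y., Ren, H. and Zou, C. (2025). CAP: A general algorithm for online selective conformal prediction with FCR control. *Journal of Machine Learning Research* 26(287), 1–74. Theorem numbers here follow the revised version of arXiv:2403.07728.

Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate–adjusted multiple confidence intervals for selected parameters. *Journal of the American Statistical Association* 100, 71–81.

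Jin, Y. and Ren, Z. (2025). Confidence on the focal: conformal prediction with selection-conditional coverage. *Journal of the Royal Statistical Society, Series B*. arXiv:2403.03868.

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44, 907–927.

Sale, Y. and Ramdas, A. (2025). Online selective conformal prediction: errors and solutions. *Transactions on Machine Learning Research*. arXiv:2503.16809.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Weinstein, A. and Ramdas, A. (2020). Online control of the false coverage rate and false sign rate. *International Conference on Machine Learning*. arXiv:1905.01059.

Yang, Y., Liu, Z., Wang, T. and Li, D. (2026). Sequential conformal calibration under recursive selection. arXiv:2610.12937.

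Zheng, M. and Jin, Y. (2026). Online selective conformal prediction with asymmetric rules: a permutation test approach. arXiv:2602.10018.

## Appendix A Preliminaries

### A.1 Proof of Proposition 1

Let $m=|D|$ and $k=\lceil(1-\alpha)m\rceil$. Call $i\in D$ *large* if $R_j<R_i$ for at least $k$ indices $j\in D$. On $E$, the event $M_t$ occurs exactly when $t$ is large. (If $k=m$, neither can happen.)

At most $m-k$ indices are large, and exactly $m-k$ if there are no ties. The data are exchangeable and $E$ is symmetric in $D$, so every index in $D$ has the same probability of being large given $E$. Thus $\mathbb P(M_t\mid E)\le(m-k)/m$, with equality if ties have probability zero. Finally, $\alpha-1/m\le(m-k)/m\le\alpha$. ∎

### A.2 Inequality (1) implies SCC and FCR control

Taking expectations in (1) gives $\mathbb P(M_t)\le\alpha\,\mathbb P(S_t=1)$, which is SCC. The denominator of the FCR is a function of $\mathbf S$, so
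$$\operatorname{FCR}(T)=\mathbb E\left[\frac{\sum_{t=0}^T\mathbb P(M_t\mid\mathbf S)}{1\vee\sum_{j=0}^TS_j}\right].\tag{4}$$
By (1), this is at most $\alpha$. ∎

## Appendix B Proofs for decision-driven selection

### B.1 Proof of Theorem 1

Consider an event $E=\{\mathbf S=\mathbf s,\ \widehat{\mathcal C}_t=C\}$ of positive probability with $s_t=1$. Let $\pi_0,\dots,\pi_T$ be the nonrandom rules determined by $\mathbf s$. By induction on $i$, we have $\mathbf S=\mathbf s$ exactly when $\pi_i(X_i)=s_i$ for all $0\le i\le T$. Hence
$$E=\{\pi_i(X_i)=s_i\text{ for }0\le i\le T\}\cap\{\pi_t(X_i)=\mathbf 1\{i\in C\}\text{ for }-n\le i<0\}.$$
Each point indexed by $C\cup\{t\}$ is constrained only by $\pi_t(X_i)=1$, so $E$ is symmetric in $C\cup\{t\}$. Applying Proposition 1 and averaging over $C$ gives (1), and hence the upper bound.

For the lower bound, the data are i.i.d., so the initial data are independent of $\mathbf S$. Also, $p_t$ is the probability that $\Pi_t$ accepts a fresh feature. Given $\mathbf S$, the size $|\widehat{\mathcal C}_t|$ is therefore $\operatorname{Binomial}(n,p_t)$. On $\{S_t=1\}$ we have $p_t>0$ almost surely, and Proposition 1 gives
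$$\alpha-\mathbb P(M_t\mid\mathbf S)\le\mathbb E\left[\frac1{|\widehat{\mathcal C}_t|+1}\,\middle|\,\mathbf S\right]=\int_0^1(1-p_t+p_tu)^n\,du=\frac{1-(1-p_t)^{n+1}}{(n+1)p_t}.$$
Substituting into (4) finishes the proof. ∎

### B.2 Proof of Theorem 2

Fix $0\le t\le T$. We condition on the record
$$W=\Big(\mathbf S,\ \ \mathcal J_t,\ \ \big(\Pi_j(X_i)\big)_{j\in\mathcal J_t,\ -n\le i\le t}\Big),$$
which takes finitely many values. Fix a value $w$ of positive probability in which $S_t=1$, and a feature sequence $(x_{-n},\dots,x_T)$ that produces it. For this sequence, let $\pi_0,\dots,\pi_T$ be the rules, let $J$ be the set $\mathcal J_t$, and let $D$ be the set (3). These objects are nonrandom, and $t\in J$. Since (3) can be read off from $W$, we have $\widehat{\mathcal C}_t\cup\{t\}=D$ throughout $\{W=w\}$.

**The event is a product.** We claim that $W=w$ if and only if
$$\pi_i(X_i)=\pi_i(x_i)\quad\text{for }0\le i\le T,\tag{a}$$
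$$\pi_j(X_i)=\pi_j(x_i)\quad\text{for }j\in J,\ -n\le i\le t.\tag{b}$$
If $W=w$, the decisions force $\Pi_i=\pi_i$ for all $i$, and (a) and (b) restate the entries of $W$. Conversely, (a) shows by induction on $i$ that $\Pi_i=\pi_i$ and $S_i=\pi_i(x_i)$. Then (b) with $j=t$ gives $\mathcal J_t=J$, and (b) as a whole gives the last component of $w$.

**The factors indexed by $D$ are equal.** Each condition in (a) and (b) involves a single point. For $i\in D$, (3) shows that (b) says exactly
$$X_i\in A:=\{x:\pi_j(x)=\pi_j(x_t)\text{ for all }j\in J\}.$$
Condition (a) adds nothing for such $i$. It applies only if $i\ge0$, and then $\pi_t(x_i)=\pi_t(x_t)=1$. Thus $i\in J$, and (a) is the case $j=i$ of (b).

So all that $\{W=w\}$ requires of the points indexed by $D$ is that each feature lie in $A$. The event is therefore symmetric in $D$, and Proposition 1 gives
$$\mathbb P(M_t\mid W=w)\le\alpha.$$
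Averaging over the values $w$ with a given decision vector proves (1) on $\{S_t=1\}$. On $\{S_t=0\}$, both sides of (1) vanish. Both conclusions now follow from Appendix A.2. ∎

## Appendix C Proofs for selection with symmetric thresholds

### C.1 Proof of Theorem 3

Let
$$G=\{-n\le i\le t:\ V_i\le\mathcal A_t((V_j)_{-n\le j\le t,\ j\ne i})\}.$$
Then $S_t=1$ exactly when $t\in G$, and in that case $\widehat{\mathcal C}_t\cup\{t\}=G$. Because $\mathcal A_t$ is symmetric, permuting $Z_{-n},\dots,Z_t$ only relabels the elements of $G$. Each event $\{G=D\}$ is therefore symmetric in $D$. Apply Proposition 1 to every such event of positive probability with $t\in D$, and average over $D$. ∎
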